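\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\F}{\mathscr F}
\newcommand{\pb}{\mathscr P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N_\psi}
\newcommand{\La}{\Lambda}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{A short proof of the existence of optimal $\psi$-relaxed controls for continuous-time Markov decision processes in random environments}
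\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Shao and Zhao that a finite-horizon continuous-time Markov decision process in a diffusion environment has an optimal $\psi$-relaxed control. As in their work, the state space is countable, the action set is compact, the rates are bounded and continuous in the action, and the diffusion has Lipschitz coefficients of linear growth. We write the cost as an integral over the paths of the chain against one fixed measure, and conclude by the Arzel\`a--Ascoli argument and Fatou's lemma. No drift condition is needed, and it suffices that the costs be Borel, bounded from below and lower semi-continuous in the action.
\end{abstract}

\noindent\textbf{Keywords}: Markov decision process, finite horizon, regime-switching diffusion, relaxed control, path density

\section{Introduction}

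A continuous-time Markov decision process (CTMDP) is a jump process whose transition rates are selected by a decision-maker. Such processes are standard models for queues, populations and epidemics; see the monograph \cite{GH}. In a queue, for example, one adjusts the admission and service rates according to the number of waiting customers. On a finite horizon, optimal policies are usually obtained from the optimality equation, as in \cite{Mil,Pl,GHH}.

Shao and Zhao \cite{SZ} allow the cost to depend also on a random environment, such as a market price. Their model consists of a controlled chain $(\La_t)$ on a countable set $\cS$, with actions in a compact set $U$, and a diffusion
\begin{equation}\label{sde}
\dd X_t=b(X_t,\La_t)\,\dd t+\sigma(X_t,\La_t)\,\dd B_t
\end{equation}
in $\R^d$. The quantity to be minimized is
\begin{equation}\label{cost}
\E\Big[\int_s^T f(t,X_t,\La_t,\mu_t)\,\dd t+g(X_T,\La_T)\Big].
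\end{equation}
Here $\mu_t$ belongs to the set $\pb(U)$ of probability measures on $U$, and we always write $h(\mu)=\int_U h\,\dd\mu$ for a function $h$ of the action. The admissible controls, called $\psi$-relaxed, have the form $\mu_t=\nu_t(\La_t)$, where the policy $\nu$ has a prescribed modulus of continuity $\psi$ in time. The main result \cite[Theorem 3.3]{SZ} states that the minimum is attained if $f,g$ are lower semi-continuous and bounded from below and the hypotheses (H1)--(H6) recalled below hold.

The proof in \cite{SZ} adapts the compactification method of Kushner \cite{Ku} and Haussmann and Suo \cite{HS}, which is applied to related models in \cite{Sh,LS}. It establishes tightness for $(\mu_t)$, $(\La_t)$ and $(X_t)$, and passes to a Skorokhod representation. It must then recognize the limit as a control: the limiting jump process has to be a Markov chain with the right rates, the limiting action has to be a function of the current state, and \eqref{sde} has to survive the limit.

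In this work we take the limit of the deterministic policies instead, so that none of these questions arises. The cost of a policy $\nu$ can be written as
\[
\int p^\nu(y)\,c^\nu(y)\,m(\dd y),
\]
where $y$ runs over the paths of the chain and $m$ does not depend on $\nu$. For each $y$, the likelihood $p^\nu(y)$ is continuous in $\nu$ and the conditional cost $c^\nu(y)$ is lower semi-continuous in $\nu$. The policies form a compact set, so Fatou's lemma gives a minimizer. The environment enters only through $c^\nu(y)$, because the law of $(X_t)$ given the path of the chain does not depend on the policy.

The gain is twofold. The proof is much shorter, and it dispenses with the drift condition (H4) and with semi-continuity of the costs in $(t,x)$. Its ingredients are classical. The formula for $p^\nu$ is the usual likelihood of a jump process (cf.\ \cite{Fe,Ja}). The idea of letting the control act through a density goes back to Bene\v{s} \cite{Be} and Duncan and Varaiya \cite{DV} for diffusions. For jump processes it appears in \cite{BV,DE}, and Wan and Davis \cite{WD} use it to prove existence. The construction of a solution map from an almost surely convergent approximation (cf.\ \cite{Ka}) is also known, as is the independence of a Markov chain and a Brownian motion in a common filtration (cf.\ \cite[Appendix A]{Cr}). We prove the versions we need. Apart from basic measure theory and It\^o calculus, the two theorems below rely only on the existence of a Markov chain with given bounded rates.

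Section 2 treats CTMDPs without environment, but with costs that may depend on the whole path. Section 3 deduces the theorem in a random environment by integrating out the Brownian motion.

\section{Optimal Markov control for CTMDPs with path-dependent costs}

This section contains the whole compactness argument. Allowing the costs to depend on the path requires no extra work, and it is what Section 3 needs.

\subsection{Formulation and hypotheses}

Fix $T>0$ and a countable set $\cS$ with the discrete topology. The hypotheses are numbered as in \cite{SZ}.
\begin{itemize}
\item[(H1)] $U$ is a nonempty compact subset of a Euclidean space.
\item[(H2)] For $i\in\cS$ and $u\in U$, $q(i,\cdot\,;u)$ is a measure on $\cS$ with $q(i,\{i\};u)=0$. Its total mass $q(i;u)=q(i,\cS;u)$ is bounded uniformly in $(i,u)$.
\item[(H3)] For $i\in\cS$ and $A\subset\cS$, the map $u\mapsto q(i,A;u)$ is continuous.
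\end{itemize}

\begin{remark}
Hypothesis (H4) of \cite{SZ} asks for a Lyapunov function with finite sublevel sets that satisfies a drift inequality uniformly in $u$. It serves there to prove tightness. We do not assume it.
\end{remark}

By (H1), the $L_1$-Wasserstein distance $W_1$ metrizes weak convergence on $\pb(U)$ and makes this space compact. Let $\psi:[0,T]\to[0,\infty)$ be increasing, with $\psi(r)\to0$ as $r\to0$. Denote by $\cN$ the set of \emph{policies} $\nu:[0,T]\times\cS\to\pb(U)$ such that
\begin{equation}\label{mod}
W_1(\nu_r(i),\nu_t(i))\le\psi(t''-t')\quad\text{for } i\in\cS,\ \ 0\le t'<t''\le T,\ \ r,t\in[t',t'').
\end{equation}
It contains all policies that are constant in time. The rates of $\nu\in\cN$ are
\[
q^\nu_t(i,j)=q(i,\{j\};\nu_t(i)),\qquad q^\nu_t(i)=q(i;\nu_t(i))=\sum_{j\ne i}q_t^\nu(i,j).
\]

\begin{definition}\label{def1}
Let $(s,\theta)\in[0,T)\times\cS$. A \emph{$\psi$-relaxed control} is a collection $\alpha=(\Omega,\F,\F_t,\p,\La_t,\mu_t,s,\theta)$ with the following properties:
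\begin{itemize}
\item[(1)] $(\Omega,\F,\F_t,\p)$ is a filtered probability space;
\item[(2)] $(\La_t)_{t\in[s,T]}$ is an adapted c\`adl\`ag process in $\cS$ with $\La_s=\theta$;
\item[(3)] $\mu_t=\nu_t(\La_t)$ for some $\nu\in\cN$, called the policy of $\alpha$;
\item[(4)] $(\La_t)$ is a Markov chain with rates $q^\nu$, in the sense that for each $j\in\cS$ the process
\begin{equation}\label{mart}
N^j_t=\one_{\{\La_t=j\}}-\int_s^t\big(q^\nu_r(\La_r,j)-q^\nu_r(j)\one_{\{\La_r=j\}}\big)\,\dd r
\end{equation}
is an $\F_t$-martingale.
\end{itemize}
We write $\wt\Pi_{s,\theta}$ for the set of these controls.
\end{definition}

This restates \cite[Definition 2.2]{SZ}. There $\mu_t$ is required to be $\sigma(\La_t)$-measurable with modulus $\psi$, which is (3); see \cite[(2.5)]{SZ}. The requirement that $t\mapsto\mu_t$ be c\`adl\`ag is automatic, since $t\mapsto\nu_t(i)$ is uniformly continuous on $[0,T)$ and a c\`adl\`ag path in $\cS$ has finitely many jumps. The rates of the chain are specified in \cite{SZ} by the expansion
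\[
\p(\La_{t+\delta}\in A\mid\La_t=i)=\one_A(i)+\big(q(i,A;\nu_t(i))-q^\nu_t(i)\one_A(i)\big)\delta+o(\delta),
\]
which we understand, as usual, in its integrated form (4), that is, Dynkin's formula. Filtrations are tacitly augmented to satisfy the usual conditions.

We use the classical fact that, for bounded conservative rates that are continuous in $t\in[s,T)$, there is a c\`adl\`ag Markov chain with these rates and any given initial state; see \cite{Fe} or \cite[Chapter 2]{GH}. Hence \emph{every $\nu\in\cN$ is the policy of some control in $\wt\Pi_{s,\theta}$.}

Fix $(s,\theta)$. Let $\cY$ be the set of c\`adl\`ag paths $y:[s,T]\to\cS$ that start at $\theta$ and do not jump at $T$. Such a path is described by its number of jumps $\ell\ge0$, its successive states $i_0=\theta,i_1,\dots,i_\ell$, and its jump times $s<t_1<\dots<t_\ell<T$. Thus $\cY$ is a countable disjoint union of open simplices, and we give it the corresponding Polish topology. Let $m$ be the measure on $\cY$ that equals $\dd t_1\cdots\dd t_\ell$ on each simplex and gives mass one to the constant path. Proposition \ref{density} shows that the path $\La=(\La_t)_{t\in[s,T]}$ lies in $\cY$ almost surely.

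For Borel functions $F:[s,T]\times\cY\times U\to(-\infty,\infty]$ and $G:\cY\to(-\infty,\infty]$ that are bounded from below, put
\begin{equation}\label{cost1}
J(s,\theta,\alpha)=\E\Big[\int_s^T F(t,\La,\mu_t)\,\dd t+G(\La)\Big],\qquad
V(s,\theta)=\inf_{\alpha\in\wt\Pi_{s,\theta}}J(s,\theta,\alpha).
\end{equation}
A control is \emph{optimal} if it attains this infimum, which may be $+\infty$.

\subsection{Existence of an optimal control}

\begin{theorem}\label{thm1}
Assume (H1)--(H3), and fix $s\in[0,T)$ and $\theta\in\cS$. Let $F$ and $G$ be Borel and bounded from below, with $F$ lower semi-continuous in $u$. Then $\wt\Pi_{s,\theta}$ contains an optimal control.
\end{theorem}

The case $F(t,y,u)=f(t,y_t,u)$, $G(y)=g(y_T)$ contains \cite[Theorem 2.3]{SZ}. The only preparation we need is the law of the path.

\begin{proposition}\label{density}
Assume (H1)--(H3). Under any control in $\wt\Pi_{s,\theta}$ with policy $\nu$, the law of $\La$ is $p^\nu(y)\,m(\dd y)$, where
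\begin{equation}\label{p}
p^\nu(y)=\exp\Big(-\int_s^T q^\nu_t(y_t)\,\dd t\Big)\prod_{k=1}^{\ell}q^\nu_{t_k}(i_{k-1},i_k).
\end{equation}
\end{proposition}

\begin{proof}
Let $\tau_0=s$, and let $\tau_k$ be the time of the $k$-th jump, or $\infty$ if there is none. Work on the event $\{\tau_k<T,\ \La_{\tau_k}=i\}$ with a regular conditional law of the next jump given $\F_{\tau_k}$, and put $H(t)=\p(\tau_{k+1}>t\mid\F_{\tau_k})$. For $j\ne i$ and $t\in[\tau_k,T]$, optional stopping of the bounded martingale $N^j$ between $\tau_k$ and $t\wedge\tau_{k+1}$ gives
\[
\p(\tau_{k+1}\le t,\ \La_{\tau_{k+1}}=j\mid\F_{\tau_k})=\int_{\tau_k}^t q^\nu_r(i,j)H(r)\,\dd r.
\]
Summing over $j\neq i$, we get $1-H(t)=\int_{\tau_k}^t q^\nu_r(i)H(r)\,\dd r$, whence
\[
H(t)=\exp\Big(-\int_{\tau_k}^t q^\nu_r(i)\,\dd r\Big).
\]
So the next jump occurs in $\dd t$ and leads to $j$ with conditional probability $q^\nu_t(i,j)H(t)\,\dd t$, and there is no further jump with conditional probability $H(T)$. In particular, there is almost surely no jump at $T$. Multiplying the first expression for $k=0,\dots,\ell-1$ and the second for $k=\ell$ yields \eqref{p}.
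\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
After adding constants we may assume $F,G\ge0$. By Proposition \ref{density}, every control with policy $\nu$ has cost
\begin{equation}\label{I}
I(\nu)=\int_{\cY}p^\nu(y)\,c^\nu(y)\,m(\dd y),\qquad
c^\nu(y)=\int_s^T F(t,y,\nu_t(y_t))\,\dd t+G(y),
\end{equation}
where $0\cdot\infty=0$. Choose $\nu^n\in\cN$ with $I(\nu^n)\to V(s,\theta)$.

\textbf{Step 1}. Since $\pb(U)$ is compact, a diagonal argument gives a subsequence along which $\nu^n_t(i)$ converges for all $i\in\cS$, for all rational $t\in[0,T)$ and for $t=T$. By \eqref{mod} the curves $t\mapsto\nu^n_t(i)$ are equicontinuous on $[0,T)$, so this subsequence converges at every $(t,i)$. The inequality \eqref{mod} is preserved by pointwise limits, so the limit $\nu$ belongs to $\cN$.

\textbf{Step 2}. Fix $y\in\cY$. By (H3) with $A=\{j\}$ and $A=\cS$, we have $q^{\nu^n}_t(i,j)\to q^\nu_t(i,j)$ and $q^{\nu^n}_t(i)\to q^\nu_t(i)$ for all $t,i,j$. Bounded convergence in \eqref{p} gives
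\begin{equation}\label{pconv}
p^{\nu^n}(y)\to p^\nu(y).
\end{equation}
By the portmanteau theorem, $\mu\mapsto F(t,y,\mu)$ is lower semi-continuous on $\pb(U)$. Fatou's lemma in $t$ therefore gives $\liminf_n c^{\nu^n}(y)\ge c^\nu(y)$. Consequently
\[
\liminf_{n\to\infty}p^{\nu^n}(y)\,c^{\nu^n}(y)\ge p^\nu(y)\,c^\nu(y),
\]
the case $p^\nu(y)=0$ being trivial.

\textbf{Step 3}. Fatou's lemma for $m$ now gives $I(\nu)\le\liminf_n I(\nu^n)=V(s,\theta)$. A control with policy $\nu$ exists, and it is optimal.
\end{proof}

\section{Optimal Markov control in a random environment}

We now add the diffusion \eqref{sde}. Its coefficients $b:\R^d\times\cS\to\R^d$ and $\sigma:\R^d\times\cS\to\R^{d\times d}$ are assumed to satisfy the following, for some constants $C_1,C_2$ and all $z,z'\in\R^d$, $i\in\cS$.
\begin{itemize}
\item[(H5)] $|b(z,i)-b(z',i)|^2+\|\sigma(z,i)-\sigma(z',i)\|^2\le C_1|z-z'|^2$.
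\item[(H6)] $|b(z,i)|^2+\|\sigma(z,i)\|^2\le C_2(1+|z|^2)$.
\end{itemize}
By It\^o's theorem, for any $\F_t$-Brownian motion $(B_t)$ and any adapted c\`adl\`ag $(\La_t)$, equation \eqref{sde} has a unique solution with $X_s=x$. Moreover, $\E\sup_t|X_t|^2$ is bounded in terms of $x,T,C_2$.

\begin{definition}\label{def2}
Let $(s,x,\theta)\in[0,T)\times\R^d\times\cS$. A \emph{$\psi$-relaxed control} is a collection $\alpha=(\Omega,\F,\F_t,\p,B_t,X_t,\La_t,\mu_t,s,x,\theta)$ with the following properties:
\begin{itemize}
\item[(1)] its chain part $(\Omega,\F,\F_t,\p,\La_t,\mu_t,s,\theta)$ belongs to $\wt\Pi_{s,\theta}$;
\item[(2)] $(B_t)$ is a $d$-dimensional $\F_t$-Brownian motion;
\item[(3)] $(X_t)$ solves \eqref{sde} on $[s,T]$ with $X_s=x$.
\end{itemize}
We write $\wt\Pi_{s,x,\theta}$ for the set of these controls and $J(s,x,\theta,\alpha)$ for the cost \eqref{cost}. A control is \emph{optimal} if it minimizes this cost over $\wt\Pi_{s,x,\theta}$.
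\end{definition}

\begin{remark}
This is \cite[Definition 3.1]{SZ}, with the Markov property of $(\La_t)$ referred to the filtration of the control. It is also customary simply to assume that the chain is independent of the Brownian motion (cf.\ \cite{MY} and \cite[Section 1]{Sh}). Under that convention the proof below is the same, and Proposition \ref{env}(ii) can be skipped. Since \cite{SZ} does not spell out a convention, Remark \ref{wide} checks that its theorem holds even if neither is adopted.
\end{remark}

The following theorem contains \cite[Theorem 3.3]{SZ}.

\begin{theorem}\label{thm2}
Assume (H1)--(H3), (H5) and (H6). Let $f:[0,T]\times\R^d\times\cS\times U\to\R$ and $g:\R^d\times\cS\to\R$ be Borel and bounded from below, with $f$ lower semi-continuous in $u$. Then $\wt\Pi_{s,x,\theta}$ contains an optimal control for all $s\in[0,T)$, $x\in\R^d$ and $\theta\in\cS$.
\end{theorem}

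Fix $(s,x,\theta)$. Let $\cC=C([s,T];\R^d)$ with the uniform norm. We write $B$ for the path $(B_t-B_s)_{t\in[s,T]}$ and $\W$ for its law, the Wiener measure on $\cC$.

\begin{proposition}\label{env}
Assume (H1)--(H3), (H5) and (H6). There is a Borel map $\Phi:\cY\times\cC\to\cC$ such that, under every control in $\wt\Pi_{s,x,\theta}$,
\begin{itemize}
\item[\rm(i)] $X=\Phi(\La,B)$ almost surely;
\item[\rm(ii)] $\La$ and $B$ are independent.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Divide $[s,T]$ into $2^k$ equal parts, and let $[r]$ be the last grid point not exceeding $r$. Consider the Euler scheme
\[
\bar X^k_t=x+\int_s^t b(\bar X^k_{[r]},\La_r)\,\dd r+\int_s^t\sigma(\bar X^k_{[r]},\La_r)\,\dd B_r.
\]
The integrands change only at grid points and at jump times of $\La$, so both integrals are finite sums. Hence $\bar X^k=\Phi^k(\La,B)$ for a continuous map $\Phi^k:\cY\times\cC\to\cC$ that does not depend on the control.

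Let $K$ denote constants depending only on $x,T,C_1,C_2$. By (H6), the function $e(t)=\E\sup_{s\le r\le t}|X_r-\bar X^k_r|^2$ is finite, and $\E|X_r-X_{[r]}|^2\le K2^{-k}$. Doob's inequality and (H5) give
\[
e(t)\le K\int_s^t\E|X_r-\bar X^k_{[r]}|^2\,\dd r\le K2^{-k}+K\int_s^te(r)\,\dd r.
\]
By Gronwall's lemma,
\begin{equation}\label{euler}
\E\,\|X-\Phi^k(\La,B)\|_\infty^2\le K2^{-k}.
\end{equation}
These bounds are summable, so $\Phi^k(\La,B)\to X$ almost surely. Define $\Phi=\lim_k\Phi^k$ where this limit exists in $\cC$, and $\Phi=0$ elsewhere.

(ii) For a deterministic step function $a:[s,T]\to\R^d$, let
\[
Z_t=\exp\Big(\int_s^t a_r\cdot\dd B_r-\frac12\int_s^t|a_r|^2\,\dd r\Big).
\]
This is a continuous square-integrable martingale, while $N^j$ in \eqref{mart} is a bounded martingale of finite variation. Hence $[Z,N^j]=0$ and $ZN^j$ is a martingale. In other words, each $N^j$ remains a martingale under the probability measure $Z_T\,\dd\p$. By Proposition \ref{density}, $\La$ has the same law under this measure as under $\p$. Thus, for every Borel set $\Gamma\subset\cY$ with $\p(\La\in\Gamma)>0$,
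\[
\E\Big[\exp\Big(\int_s^T a_r\cdot\dd B_r\Big)\,\Big|\,\La\in\Gamma\Big]=\exp\Big(\frac12\int_s^T|a_r|^2\,\dd r\Big).
\]
As $a$ is arbitrary, these Laplace transforms identify the conditional law of $B$ given $\{\La\in\Gamma\}$ as $\W$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
Define
\begin{align*}
F(t,y,u)&=\int_{\cC}f\big(t,\Phi(y,w)_t,y_t,u\big)\,\W(\dd w),\\
G(y)&=\int_{\cC}g\big(\Phi(y,w)_T,y_T\big)\,\W(\dd w).
\end{align*}
These functions are Borel and bounded from below, and $F$ is lower semi-continuous in $u$ by Fatou's lemma. Since $\mu_t$ is a function of $\La_t$, Proposition \ref{env} and Tonelli's theorem give
\[
J(s,x,\theta,\alpha)=\E\Big[\int_s^TF(t,\La,\mu_t)\,\dd t+G(\La)\Big],\qquad\alpha\in\wt\Pi_{s,x,\theta}.
\]
So the cost of $\alpha$ is the cost \eqref{cost1} of its chain part, and is at least $V(s,\theta)$.

By Theorem \ref{thm1}, some control in $\wt\Pi_{s,\theta}$ has cost $V(s,\theta)$. Adjoin an independent Brownian motion to it on a product space with the product filtration, which preserves the martingales \eqref{mart}, and solve \eqref{sde}. The result is a control in $\wt\Pi_{s,x,\theta}$ with cost $V(s,\theta)$, and it is therefore optimal.
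\end{proof}

\begin{remark}\label{wide}
This remark is not used above. Enlarge the class of controls by asking only that the adapted process $\La$ be a Markov chain with rates $q^\nu$ in its own filtration. Then $\La$ may be correlated with $B$. Assume (H1)--(H3), (H5), (H6), and let $f,g$ be jointly lower semi-continuous and bounded from below, as in \cite{SZ}. We show that the minimum is attained in this class too. Propositions \ref{density} and \ref{env}(i) and the bound \eqref{euler} remain valid, and one weak limit takes the place of independence.

Take a minimizing sequence whose policies converge pointwise to $\nu\in\cN$, as in Step 1. By \eqref{pconv} and Scheff\'e's lemma, the laws of the chains $\La^n$ converge to $p^\nu m$. Each $B^n$ has law $\W$, so the pairs $(\La^n,B^n)$ are tight. By the theorems of Prokhorov and Skorokhod, we may assume that they converge almost surely in $\cY\times\cC$ to a pair $(\La,B)$.

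For fixed $t$, the path $\La$ almost surely does not jump at $t$, so $\La^n_{\cdot\wedge t}\to\La_{\cdot\wedge t}$ in $\cY$. The independence of $B^n_{\cdot\vee t}-B^n_t$ from $(\La^n_{\cdot\wedge t},B^n_{\cdot\wedge t})$ therefore passes to the limit. Thus $B$ is a Brownian motion in the filtration of $(\La,B)$, and this pair defines a control of the enlarged class with policy $\nu$ and $X=\Phi(\La,B)$.

Each $\Phi^k$ is continuous and \eqref{euler} is uniform over controls. Hence $X^n=\Phi(\La^n,B^n)\to X$ in $\cC$ in probability, and almost surely along a subsequence. Almost surely, at every $t$ that is not a jump time of $\La$, including $t=T$, we then have $\La^n_t=\La_t$ for large $n$ and $\delta_{X^n_t}\otimes\mu^n_t\to\delta_{X_t}\otimes\mu_t$ weakly. The portmanteau theorem and Fatou's lemma applied to \eqref{cost} show that the limiting control is optimal.
\end{remark}

\end{document}
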